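\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\Cmax}{C_{max}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\spg}{\mathit{sp}}
\newcommand{\F}{\mathbb{F}}

\title{Scheduling Nested Fork-Join Task Graphs with Communication Delays: Nearly Tight Bounds for Unlimited Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Nested Fork-Join Task Graphs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Fork-join task graphs with communication delays admit approximation schemes. We study what happens when fork-joins are nested, which gives the two-terminal series-parallel graphs. There are $n$ tasks, which may be neither preempted nor duplicated, and every edge has its own communication cost. For an unlimited number of identical processors, we give a polynomial time $\mO(\log n)$-approximation of the schedule length. We also show that, for every $\epsilon>0$, there is no polynomial time $(\log n)^{1-\epsilon}$-approximation unless NP has quasi-polynomial time algorithms. Under the Exponential Time Hypothesis, our ratio is optimal up to a factor polynomial in $\log\log n$. The lower bounds need only two distinct communication costs, and they also hold when the processors are part of the input. For $m$ related processors with arbitrary speeds, we give an $\mO(\log^2 n\log m)$-approximation.
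\end{abstract}

\section{Introduction}

A parallel program is commonly modelled as a task graph, in which an edge causes a delay whenever its two tasks run on different processors. Short schedules are hard to find for general graphs, so it is natural to concentrate on the shapes that programs actually have. The simplest is the fork-join, a single layer of independent tasks between a source and a sink. It has an efficient approximation scheme on identical processors \cite{JSW}, which Wang and Sinnen \cite{WS} extended to related processors, with the ratio of speeds as a parameter.

One motivation given in \cite{WS} is that the fork-join is the building block of series-parallel graphs. These graphs arise as soon as a branch may fork again, as in divide-and-conquer and nested parallel loops. This raises the question of how much of the tractability of one fork-join survives nesting. There are reasons to be hopeful. Series-parallel graphs have treewidth two, they lend themselves to dynamic programming, and the known super-constant lower bounds for communication delays \cite{DKRSTZ,GRT} use graphs that are not series-parallel.

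We show that not even a constant ratio survives, unless NP has quasi-polynomial time algorithms. Under this assumption, the best ratio achievable in polynomial time on an unlimited number of identical processors is $(\log n)^{1\pm o(1)}$. For the lower bound, we build a scheduling problem on one processor that stays slightly hard even when that processor is made much faster, and we nest it inside itself so that the losses add up. For the upper bound, we compute a relaxed schedule in which tasks may overlap, and we remove the overlaps in $\mO(\log n)$ stages whose costs add rather than multiply. The algorithm extends, with a polylogarithmic ratio, to any number of related processors with arbitrary speeds.

Section~\ref{sec:problem} defines the problem and lists the results, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:hard} proves the lower bounds and Section~\ref{sec:alg} gives the algorithms. These two sections are independent, and each has its own notation.

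\section{Problem Definition}\label{sec:problem}

\subsection{Task Graph}

A \emph{series-parallel graph} is a directed acyclic graph with two \emph{terminals}, its source and its sink, that is built by the following rules. A single edge is series-parallel. The \emph{parallel} composition of two such graphs identifies their sources and identifies their sinks. The \emph{series} composition identifies the sink of the first with the source of the second, and we call this node the \emph{joint}.

The compositions form a binary tree, which can be found in linear time \cite{VTL}. We call the subgraphs at the nodes of this tree \emph{pieces}. The \emph{interior} of a piece consists of its nodes other than its two terminals.

The $n$ nodes of the graph $G$ are the tasks. Task $v$ has a processing cost $p_v>0$, and edge $(u,v)$ has a communication cost $c_{uv}\ge0$. Among several edges with the same ends only the most expensive matters, so we may assume that there are fewer than $2n$ edges.

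\subsection{System Model and Schedule}

A processor of speed $s$ executes task $v$ in time $p_v/s$. In the system $Q$, there are $m\ge2$ related processors whose speeds are part of the input. In $P$ all $m$ speeds are 1, and in $P\infty$ there are as many processors of speed 1 as we like.

A schedule gives each task $v$ one processor and a start time $\sigma_v\ge0$. The task then runs without interruption until its completion time $C_v$. Tasks on one processor must not overlap, and every edge $(u,v)$ requires
\begin{equation}\label{eq:edge}
\sigma_v\ \ge\ \begin{cases}C_u,&\text{if $u$ and $v$ share a processor,}\\ C_u+c_{uv},&\text{otherwise.}\end{cases}
\end{equation}
We minimise the length $\Cmax=\max_v C_v$, and write $\OPT$ for the optimum.

Once the allocation and the order on each processor are fixed, the best length is that of a longest path, which consists of at most $n$ execution times and fewer than $n$ communication times. This gives the following fact.

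\begin{proposition}\label{prop:perturb}
Keep the allocation and the orders of a schedule. Raising each execution time by at most $\eta$ raises the length by at most $n\eta$, and the same holds for the communication times. Raising each execution time by a factor of at most two at most doubles the length.
\end{proposition}

Table~\ref{tab:summary} lists the results in three-field notation, with $\spg$ for series-parallel. Logarithms are to base 2. We write QP for deterministic time $2^{(\log n)^{\mO(1)}}$. The Exponential Time Hypothesis (ETH) \cite{IP} implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\begin{table}[ht]
\centering
\caption{Approximation ratios in polynomial time}\label{tab:summary}
\begin{tabular}{|l|l|c|}
\hline
Problem & Result & Section\\ \hline\hline
$P\infty|\spg,c_{ij}|\Cmax$, & no $(\log n)^{1-\epsilon}$-approx.\ unless $\mathrm{NP}\subseteq\mathrm{QP}$ & \ref{sec:nest}\\
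and likewise $P$ and $Q$ & no $\log n/(\log\log n)^{18}$-approx.\ under ETH & \\ \hline
$P\infty|\spg,c_{ij}|\Cmax$ & $\mO(\log n)$-approx. & \ref{sec:unlimited}\\ \hline
$Q|\spg,c_{ij}|\Cmax$ & $\mO(\log^2n\log m)$-approx. & \ref{sec:Q}\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

Besides the schemes for a single fork-join \cite{JSW,WS}, there are constant ratios for trees with general delays \cite{Munier}. M\"ohring and Sch\"affter \cite{MoS} solve the related class of series-parallel \emph{orders} exactly on unlimited processors when all delays are one. Without communication, forests have polylogarithmic approximations even on unrelated processors \cite{KMPS}. We know of no earlier polylogarithmic approximation, and no super-constant lower bound, for series-parallel graphs with arbitrary delays.

For general graphs, duplication allows a 2-approximation on unlimited processors \cite{PY}. Polylogarithmic ratios are known for a uniform delay \cite{DKRTZ,MRSSV} and for certain additive delay models \cite{RSY}. The result closest to our lower bound is by Davies et al.\ \cite{DKRSTZ}. They rule out the ratio $(\log n)^{1-\epsilon}$ for general graphs with arbitrary delays, unless NP has zero-error randomised quasi-polynomial algorithms, using the job shop lower bound of Mastrolilli and Svensson \cite{MS}. Guruswami, Ren and Tang \cite{GRT} recently proved super-constant hardness for general graphs with unit tasks. We obtain the bound of \cite{DKRSTZ} on graphs of treewidth two, by a deterministic reduction, and for these graphs it is nearly tight.

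Several of our ingredients are borrowed. Very large delays are used to tie tasks to a processor in \cite{DKRSTZ}. The conflict between frequent short operations and long ones is the basis of \cite{MS}. Heeger and Molter \cite{HM} encode choices by time offsets and control their drift by repetition. Our consistency test follows the sum-check protocol \cite{LFKN}. The algorithms use heavy paths \cite{ST}, list scheduling \cite{Graham}, the grouping of speeds from \cite{CS}, and a flattening of overlaps in the spirit of \cite{SSW}.

\section{Hardness of Approximation}\label{sec:hard}

We use the following theorem of H\aa stad \cite{Hastad}: it is NP-hard to distinguish satisfiable 3-CNF formulas, with three literals per clause, from those in which no assignment satisfies more than $9/10$ of the clauses. We call formulas of the second kind \emph{far from satisfiable}.

Until the end of the reduction we allow tasks of cost zero, called \emph{pins}. Several pins may share an instant, but a pin may not lie strictly inside the execution of another task on its processor.

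A \emph{template} is a series-parallel graph of tasks in which every edge has a \emph{lag} $\lambda_{uv}\ge0$. For $\mu\ge0$, let $L(\mu)$ be the least length of a schedule on \emph{one} processor in which $\sigma_v\ge C_u+\mu\lambda_{uv}$ for all edges. The function $L$ is non-decreasing. Later each lag will be realised by a nested instance, and $\mu$ will be the optimum of that instance.

\begin{proposition}\label{prop:template}
Let a 3-CNF formula have at most $2^k$ variables and at most $2^k$ clauses, where $k\ge2$, and let $d\ge1$ be an integer. In time $(kd)^{\mO(k)}$ we can construct a template and a number $\Lambda$ such that the following holds, for some $\gamma=\Omega(k^{-15})$ with $\gamma\le1$.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $L(\mu)\le(1+1/d)\mu\Lambda$ for all $\mu\ge1$.
\item[(b)] If it is far from satisfiable, then $L(\mu)\ge(\mu+\gamma)\Lambda$ for all $1\le\mu\le d+1$.
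\end{enumerate}
\end{proposition}

The template consists of parallel chains: one \emph{prover}, and one \emph{verifier} for each clause. A verifier is a dense sequence of pins with a few gaps. The prover has tasks of positive cost, and each of them delays every verifier that does not offer a gap at that moment. A verifier stores information in the digits of its lead over the prover, and its gaps test this information. A single conflict costs almost nothing, so the tests must turn a disagreement about one variable into conflicts throughout a long stretch of time. Multilinear polynomials provide this.

\subsection{The Template}

Choose a prime $q$ with $2k<q\le4k$, and let
\begin{gather*}
K=4q^6,\qquad B=Kkd,\qquad T=B^k,\qquad u_j=B^{k-j}\quad(0\le j\le k),\\
S=3(kK^2+2),\qquad \Lambda=ST,\qquad \delta=1/20 .
\end{gather*}
For an integer $t\ge0$ and $1\le j\le k$, put
\[
\phi_j(t)=\lfloor t/u_j\rfloor\bmod K,\qquad r_j(t)=\phi_j(t)\bmod q .
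\]
Name the variables by points of $\{0,1\}^k\subseteq\F_q^k$.

\paragraph{Registers.}
Identify the numbers $0,\dots,q^6-1$ with the triples $(f^1,f^2,f^3)$ of affine maps $\F_q\to\F_q$. The residues $4g$ and $4g+1$ modulo $K$ \emph{decode} to $g$, and the other residues do not decode. \emph{Register $j$} of a pair of integers $(t,y)$ is the decoding of $\phi_j(y)-\phi_j(t)$, if there is one.

\begin{lemma}\label{lem:reg}
(i) If $y-t=\sum_{j=1}^k4g_ju_j$ with integers $0\le g_j<q^6$, then register $j$ of $(t,y)$ is $g_j$.
(ii) If register $j$ exists for both $(t,y)$ and $(t',y')$, and $|(y-t)-(y'-t')|\le u_j$, then it is the same for both.
\end{lemma}

\begin{proof}
Let $o=y-t$. The integer $\lfloor y/u_j\rfloor-\lfloor t/u_j\rfloor$ differs from $o/u_j$ by less than 1, so it is $\lfloor o/u_j\rfloor$ or $\lfloor o/u_j\rfloor+1$. In (i), the numbers $4g_j$ are the digits of $o$ in base $B$, and $K$ divides $B$, so $\lfloor o/u_j\rfloor\equiv4g_j\pmod K$. In (ii), the two integers differ by less than 3, whereas residues with different decodings have cyclic distance at least 3. \qed
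\end{proof}

\paragraph{Chains, frames and slots.}
A \emph{chain} is a path of pins with increasing \emph{positions} from $0$ to $\Lambda$. The lag of each edge is the difference between the positions of its ends. All chains share their first pin, which is the source, and their last pin, which is the sink. For $0\le t<T$, \emph{frame} $t$ is the range of positions $[tS,(t+1)S]$. The \emph{slots} of a frame, measured from its start, are $3$, $4$ and
\[
x(j,\alpha,\beta)=3\bigl(2+(j-1)K^2+\alpha K+\beta\bigr),\qquad 1\le j\le k,\quad 0\le\alpha,\beta<K .
\]
They are distinct and lie in $[3,S-3]$. Modulo $S$, the only two slots at distance one are $3$ and $4$.

\paragraph{The prover.}
In frame $t$ the prover has $k+2$ disjoint \emph{windows}, again measured from the start of the frame. The \emph{short} windows are $[x,x+\delta]$ for $x=3$, for $x=4$, and for $x=x(j,\phi_j(t),\phi_{j+1}(t))$ with $j<k$. The \emph{long} window is
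\[
[\,x(k,\phi_k(t),0),\ x(k,\phi_k(t),K-1)+\delta\,].
\]
The prover is a chain with pins at the multiples of $S$ and at the ends of all windows. For each window we add a task of cost $\delta$, called a \emph{probe}. It succeeds the left pin of the window and precedes the right pin, with lags zero.

\paragraph{The verifiers.}
Let clause $i$ have the variables $a^1,a^2,a^3\in\{0,1\}^k$. In every frame $y$ of verifier $i$, the slots $3$ and $4$ are \emph{open}. Slot $x(j,\alpha,\beta)$ is open if $\phi_j(y)-\alpha$ decodes to a triple $f$ and the following conditions hold, where $\alpha$ and $\beta$ are read modulo $q$ in equations over $\F_q$.
\begin{itemize}
\item If $j=1$: the three values $f^h(a^h_1)$ lie in $\{0,1\}$, and they satisfy clause $i$ when taken as the values of $a^1,a^2,a^3$.
\item If $j<k$: $\phi_{j+1}(y)-\beta$ decodes to a triple $g$, and $g^h(a^h_{j+1})=f^h(\alpha)$ for all $h$.
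\item If $j=k$: $f^h(\alpha)=\beta$ for all $h$.
\end{itemize}
Each open slot $x$ of frame $y$ gives a \emph{gap}, the open interval $(yS+x,\,yS+x+\delta)$. Verifier $i$ is the chain with a pin at every multiple of $\delta/(2d+2)$ in $[0,\Lambda]$ that is not in one of its gaps.

This completes the template. It is series-parallel and has size $(kd)^{\mO(k)}$.

Say that verifier $i$ \emph{accepts} $(t,y,\beta)$ if its frame $y$ has the slot $x(k,\phi_k(t),\beta)$ open, as well as the slots $x(j,\phi_j(t),\phi_{j+1}(t))$ for all $j<k$. Equivalently, all registers $f_1,\dots,f_k$ of $(t,y)$ exist, and
\begin{align}
&\bigl(f_1^h(a_1^h)\bigr)_{h=1,2,3}\ \text{is Boolean and satisfies clause } i,\label{V1}\\
&f_{j+1}^h(a^h_{j+1})=f_j^h(r_j(t))\quad\text{for all $h$ and all } j<k,\label{V2}\\
&f_k^h(r_k(t))=\beta \bmod q\quad\text{for all } h.\label{V3}
\end{align}

\subsection{Satisfiable Formulas}

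We prove Proposition~\ref{prop:template}(a). It suffices to treat $\mu=1$, since multiplying all start times by $\mu\ge1$ then gives the general case.

Let $X\colon\F_q^k\to\F_q$ be the multilinear polynomial that agrees with a satisfying assignment on $\{0,1\}^k$. For clause $i$ and frame $t$, let $g_{ij}(t)$ be the triple of affine maps
\[
\xi\mapsto X\bigl(r_1(t),\dots,r_{j-1}(t),\xi,a^h_{j+1},\dots,a^h_k\bigr),\qquad h=1,2,3 .
\]
Put $o_i(t)=\sum_j4g_{ij}(t)u_j$ and $\beta(t)=X(r_1(t),\dots,r_k(t))\in\{0,\dots,q-1\}$. These maps satisfy \eqref{V1}--\eqref{V3}. By Lemma~\ref{lem:reg}(i), verifier $i$ accepts $(t,t+o_i(t),\beta(t))$ whenever $t+o_i(t)<T$.

It remains to arrange these leads with little waiting. The triple $g_{ij}(t)$ depends only on $\lfloor t/u_{j-1}\rfloor$. Setting $o_i(-1)=0$, we therefore have
\[
o_i(t)-o_i(t-1)\le W(t):=\sum_{j\,:\ u_{j-1}\mid t}Ku_j,
\qquad \sum_{t=0}^{T-1}W(t)=\frac{kKT}{B}=\frac Td .
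\]
Divide time into periods $0,1,2,\dots$ of length $S$. Each chain will run each of its frames in one period and wait only between frames. The pins between frames are executed at multiples of $S$.

The prover runs frame $t$ in period $\theta(t)=t+\sum_{t'\le t}W(t')$. The probes of the short windows fill those windows, and the last probe starts at slot $x(k,\phi_k(t),\beta(t))$.

For a period $\theta$, let $t$ be the first frame with $\theta(t)\ge\theta$, or $t=T-1$ if there is none, and define $D_i(\theta)=\theta(t)-t-o_i(t)$. By the bounds above, $D_i$ is non-decreasing and takes values in $[0,T/d]$. So the integer $\theta-D_i(\theta)$ is at most $0$ for $\theta=0$, and it rises by at most one per period. Verifier $i$ runs frame $y$ in the first period with $\theta-D_i(\theta)=y$. This period exists, increases strictly with $y$, and is at most $y+T/d$.

In period $\theta(t)$, verifier $i$ either waits or runs frame $t+o_i(t)$. In the second case every probe coincides with one of its gaps. Hence no pin falls inside a probe, and the schedule is valid. Its length is at most $(T+T/d)S=(1+1/d)\Lambda$.

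\subsection{Formulas Far from Satisfiable}

We prove Proposition~\ref{prop:template}(b). Fix $1\le\mu\le d+1$ and a schedule with the source at time $0$ and the sink at time $\mu\Lambda+E$.

Give each chain a continuous position at all times. When a pin is executed, the chain is at the position of that pin. It then moves at rate $1/\mu$ to the position of its next pin, and \emph{stalls} there until that pin is executed. Every chain stalls for a total time of $E$. Let $z_0(\tau)$ and $z_i(\tau)$ be the positions of the prover and of verifier $i$ at time $\tau$. We call $z_i-z_0$ the \emph{lead} of $i$.

Let $I_t$ be the time interval between the prover's pins at $tS$ and $(t+1)S$. The \emph{$i$-stall} of a set of frames is the stalling time of the prover plus that of verifier $i$, during the intervals $I_t$ of these frames. The $i$-stall of all frames together is $2E$. Since $\mu\ge1$, the lead of $i$ varies during a run of consecutive frames by at most their $i$-stall. A frame is \emph{clean} for $i$ if its $i$-stall is less than $\delta/2$.

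\begin{lemma}\label{lem:clean}
There are values $\beta(t)$, independent of $i$, with the following property. If frame $t$ is clean for $i$, then there is an integer $o_i(t)$ such that the lead of $i$ is within $2\delta$ of $S\,o_i(t)$ throughout $I_t$, and $i$ accepts $(t,t+o_i(t),\beta(t))$.
\end{lemma}

\begin{proof}
Consider a probe of frame $t$, starting at time $\tau$. It runs within $I_t$, and between two consecutive pins of verifier $i$. Suppose that their positions differ by $\delta/(2d+2)$. Then the verifier moves between them for a time of at most $\delta/2$, so it stalls for at least $\delta/2$ during the probe. This is impossible in a clean frame. Hence the two pins bound a gap, and $z_i(\tau)\in[z,z+\delta]$, where the integer $z$ is the left end of this gap.

If the probe has a short window with left end at position $w$, then $z_0(\tau)\in[w,w+\delta]$. The lead at time $\tau$ is thus within $\delta$ of the integer $z-w$. The lead varies by less than $\delta/2$ in $I_t$, so this is the same integer $\omega$ for all short windows, and the lead stays within $2\delta$ of $\omega$.

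In particular, gaps begin at both $tS+3+\omega$ and $tS+4+\omega$. This forces $S$ to divide $\omega$. Put $o_i(t)=\omega/S$ and $y=t+o_i(t)$. Then $y$ is a frame of verifier $i$, and the slots of all short windows of frame $t$ are open in it.

For the probe of the long window we get $|z-\omega-z_0(\tau)|\le3\delta<1/2$. So $z-\omega$ is the integer nearest to $z_0(\tau)$. This integer lies in the long window and does not depend on $i$. Moreover, $z-\omega-tS=z-yS$ is an open slot of frame $y$. It therefore equals $x(k,\phi_k(t),\beta(t))$ for a value $\beta(t)$ that does not depend on $i$. \qed
\end{proof}

For a clean frame $t$, we call the registers of $(t,t+o_i(t))$ the registers of $i$ at $t$.

For each $1\le j\le k$, divide the frames into consecutive \emph{$j$-blocks} of $qu_j$ frames. These partitions are nested, because $q$ divides $B$. In a $j$-block, $r_j(t)$ takes each value on exactly a fraction $1/q$ of the frames.

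A $j$-block is \emph{steady} for $i$ if its $i$-stall is less than $u_j$. Two clean frames $t,t'$ of a steady $j$-block satisfy $S\,|o_i(t)-o_i(t')|\le u_j+4\delta\le Su_j$. By Lemma~\ref{lem:reg}(ii),
\begin{equation}\label{eq:const}
\text{register $j$ of $i$ is constant on the clean frames of a steady $j$-block.}
\end{equation}

A frame is \emph{good} for $i$ if it is clean and all $k$ blocks containing it are steady. Otherwise it is \emph{bad}. At most $4E/\delta=80E$ frames are not clean. For each $j$, at most $2E/u_j$ of the $j$-blocks are not steady, and they contain at most $2qE$ frames. So each verifier has at most $(80+2kq)E$ bad frames.

\begin{lemma}\label{lem:decode}
If $(80+2kq)E<T/40$, then some assignment satisfies more than $9/10$ of the clauses.
\end{lemma}

\begin{proof}
There is a 1-block in which the fraction of bad frames, averaged over the verifiers, is less than $1/40$. We consider only the frames of this block. Call a verifier \emph{reliable} if at least $3/4$ of them are good for it. By Markov's inequality, more than $9/10$ of the verifiers are reliable.

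By \eqref{eq:const}, a reliable verifier has the same register 1 at all its good frames. By \eqref{V1}, this register gives values to its three variables that satisfy its clause. It suffices to show that these values are consistent.

Suppose that reliable verifiers $i$ and $i'$ give different values to a variable $a$. At least half of the frames are good for both. At such a frame $t$, let $f_j$ and $f'_j$ be the affine maps for these occurrences of $a$ in register $j$ of $i$ and of $i'$. We have $f_1(a_1)\ne f'_1(a_1)$. By \eqref{V3} and Lemma~\ref{lem:clean}, we also have $f_k(r_k(t))=f_k'(r_k(t))$.

Let $j(t)$ be the least $j$ with $f_j(r_j(t))=f'_j(r_j(t))$. For $j=j(t)$ we have $f_j(a_j)\ne f'_j(a_j)$. This holds by assumption if $j=1$, and otherwise by \eqref{V2} and the minimality of $j$. So $f_j-f'_j$ is a non-zero affine map, and $r_j(t)$ is its only root.

By \eqref{eq:const}, the maps $f_j$ and $f'_j$ are the same at all frames of one $j$-block that are good for both verifiers. Hence at most a fraction $1/q$ of each $j$-block has $j(t)=j$. Summing over $j$, at most a fraction $k/q<1/2$ of the frames is good for both verifiers, which is a contradiction. \qed
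\end{proof}

For a formula that is far from satisfiable, Lemma~\ref{lem:decode} gives $E\ge\gamma\Lambda$ with
\[
\gamma=\frac1{40\,S\,(80+2kq)}=\Omega(k^{-15}).
\]
This completes the proof of Proposition~\ref{prop:template}.

\subsection{Lower Bound for $P\infty|\spg,c_{ij}|\Cmax$}\label{sec:nest}

Let $G_0$ be a single task of cost 1. We build $G_{a+1}$ from the template as follows.
\begin{itemize}
\item Divide all processing costs by $\Lambda$, and give every edge the communication cost $\infty$.
\item For every edge $(u,v)$ with positive lag, add a copy of $G_a$ whose processing costs are multiplied by $\lambda_{uv}/\Lambda$. Add edges of communication cost 0 from $u$ to the source of the copy, and from its sink to $v$.
\end{itemize}
Each copy is placed in parallel with an edge, so $G_{a+1}$ is series-parallel.

\begin{lemma}\label{lem:nest}
On unlimited processors, $\OPT(G_{a+1})=L(\OPT(G_a))/\Lambda$.
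\end{lemma}

\begin{proof}
The template is connected, so a finite schedule puts all its tasks on one processor. The copy for $(u,v)$ runs between $C_u$ and $\sigma_v$, which forces $\sigma_v-C_u\ge\OPT(G_a)\lambda_{uv}/\Lambda$. Conversely, this much time is enough if each copy is scheduled optimally on processors of its own. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
The following holds for $P\infty|\spg,c_{ij}|\Cmax$, even with only two distinct communication costs. It also holds with $P$ or $Q$ in place of $P\infty$.
\begin{enumerate}
\item[(i)] Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no polynomial or quasi-polynomial time algorithm with ratio $(\log n)^{1-\epsilon}$, for any fixed $\epsilon>0$.
\item[(ii)] Under ETH, there is no polynomial time algorithm with ratio $\log n/(\log\log n)^{18}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:nest} and Proposition~\ref{prop:template} repeatedly, using that $L$ is non-decreasing. For a satisfiable formula, $\OPT(G_d)\le(1+1/d)^d<3$. For a formula that is far from satisfiable, $\OPT(G_a)\ge1+a\gamma$ for all $a\le d$. The induction stays within the range of part (b), since $1+a\gamma\le d+1$.

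The graph $G_d$ has $n$ tasks, where $2^d\le n\le(kd)^{\mO(kd)}$, and it can be built in time $(kd)^{\mO(kd)}$. Now give every pin the cost $1/n$. This does not lower the optimum, and by Proposition~\ref{prop:perturb} it raises it by at most 1. Then replace $\infty$ by the sum of all processing costs. This leaves the optimum unchanged, because a schedule that pays such a delay is no shorter than running everything on one processor.

We now have a proper instance, whose optimum is below 4 in one case and above $d\gamma$ in the other. Any ratio up to $d\gamma/4=\Omega(d/k^{15})$ distinguishes the cases. Giving $n$ identical processors in the input yields the same gap for $P$ and $Q$.

For (i), take $d=k^C$ with an integer $C>17/\epsilon$. Then $\log n\le k^{C+2}$ for large $k$, so $(\log n)^{1-\epsilon}=o(k^{C-15})$. As $k$ is logarithmic in the size of the formula, both the reduction and the assumed algorithm run in time quasi-polynomial in that size.

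For (ii), start from a 3-SAT instance with $\nu$ variables. H\aa stad's reduction is polynomial, so $k=\mO(\log\nu)$. Take $d=\lceil\sqrt\nu\,\rceil$. Then $\log n=\mO(d\log^2\nu)$ and $\log\log n\ge\frac12\log\nu$. Therefore $\log n/(\log\log n)^{18}=\mO(d/\log^{16}\nu)=o(d/k^{15})$. An algorithm with this ratio would solve 3-SAT in time $2^{\mO(d\log^2\nu)}=2^{o(\nu)}$. \qed
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

We begin with unlimited identical processors. The optimum lies between $\max_vp_v$ and $\sum_vp_v$. By trying $\mO(\log n)$ values and keeping the best schedule found, we may assume that we know a number $U$ with $\OPT\le U\le2\OPT$.

Take $U/n$ as the unit of time, and round all execution and communication times up to integers. Then $p_v\ge1$ for all $v$. By Proposition~\ref{prop:perturb}, the rounded instance has a schedule with integer times and length at most $4n$. Every schedule of the rounded instance is valid for the original one.

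\subsection{Plans}

An allocation is \emph{nested} if it can be produced from the top of the decomposition tree downwards as follows. The source of $G$ gets a processor, and the sink either shares it or gets a second one. The joint of each series piece either takes the processor of a terminal of that piece, or \emph{opens} a new processor.

Every schedule can be given a nested allocation without changing its times. Keep the processors of the source and the sink. Let each joint take the new processor of a terminal of its piece if the two shared a processor originally, and let it open a processor otherwise. By induction, the terminals of any piece share a processor exactly if they did so originally. Edges are pieces, so \eqref{eq:edge} is unaffected. Each new processor receives tasks from only one original processor, so there are no overlaps.

In every composition, call the child with more edges \emph{heavy} and the other \emph{light}, breaking ties arbitrarily. Let processor $A$ be opened by the joint of the piece $B_A$. Follow heavy children from $B_A$, and let $E_A$ be the first piece after $B_A$ that has no terminal on $A$ or is a single edge. All tasks on $A$ are interior to $B_A$, and none of them is interior to $E_A$.

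Given start times, let $\ell(H)$ be the completion time of the source of the piece $H$, and let $r(H)$ be the start time of its sink. Define
\[
w(H)=r(H)-\ell(H),\qquad x_A=\ell(E_A)-\ell(B_A),\qquad y_A=r(B_A)-r(E_A).
\]
The \emph{load} of a set of tasks is the sum of their execution times.

\begin{definition}
A \emph{plan} is a nested allocation together with integer start times $\sigma_v\ge0$, such that $C_v=\sigma_v+p_v\le4n$ for all $v$ and the following holds.
\begin{enumerate}
\item[(P1)] Every edge satisfies \eqref{eq:edge}.
\item[(P2)] For every piece $H$ and every processor, the interior tasks of $H$ on that processor have load at most $w(H)$.
\item[(P3)] For every processor $A$ opened by a joint, the tasks on $A$ with $C_v\le\ell(B_A)+4x_A$ have load at most $4x_A$. Likewise, those with $\sigma_v\ge r(B_A)-4y_A$ have load at most $4y_A$.
\end{enumerate}
\end{definition}

Tasks may overlap in a plan. Conditions (P2) and (P3) only say that certain intervals are not overloaded, so they hold in every schedule with a nested allocation. Hence a plan exists. Note also that by (P1), the interval $[\ell(H),r(H)]$ contains the corresponding interval of each child of $H$.

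\begin{lemma}\label{lem:dp}
A plan can be found in polynomial time.
\end{lemma}

\begin{proof}
We use dynamic programming on the decomposition tree. The \emph{label} of a processor $A$ opened by a joint consists of the piece $B_A$ and guesses for the four times $\ell(B_A)$, $r(B_A)$, $\ell(E_A)$ and $r(E_A)$. The processors of the source and sink of $G$ are labelled by a name only. Different processors have different labels.

A state of a piece $H$ records the start times and processor labels of its two terminals. The piece named in such a label must be a proper ancestor of $H$. For each terminal processor, the state also records the load on it of the interior of $H$, and the two parts of this load that count in (P3). The label determines which tasks count. All these numbers are integers in $[0,4n]$, so there are $n^{\mO(1)}$ states.

At an edge we check (P1). At a composition we combine two states of the children that agree on their common terminals, and add their loads. In a series composition, the joint has either the label of a terminal of $H$ or a label with $B_A=H$, and we add its execution time to the appropriate loads. We then check the following.
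\begin{itemize}
\item (P2) holds at $H$ for the processors of the terminals and of the joint. Any other processor $A$ used in $H$ was opened at a descendant $B_A$. It was checked there with its full load, and $w(B_A)\le w(H)$.
\item If the joint opens $A$, then (P3) holds for $A$, and the guesses for $\ell(B_A)$ and $r(B_A)$ are correct.
\item If the heavy child of $H$ is $E_A$, then the guesses for $\ell(E_A)$ and $r(E_A)$ are correct. This case can be recognised from the states. It occurs when $H$ is on the heavy path from $B_A$, a terminal or the joint of $H$ is on $A$, and the heavy child is an edge or has no terminal on $A$.
\end{itemize}
The combinations that pass all checks up to the root are exactly the plans. \qed
\end{proof}

\subsection{Unlimited Processors $P\infty|\spg,c_{ij}|\Cmax$}\label{sec:unlimited}

Fix a plan. From now on $\sigma$, $C$, $\ell$, $r$ and $w$ refer to the plan, and we keep its allocation. The \emph{rank} of a piece with $e$ edges is $1+\lfloor\log e\rfloor$. Let $h=\mO(\log n)$ be the rank of $G$, and put
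\[
\kappa=16h,\qquad \mu_j=3\kappa+16j\le4\kappa\qquad(0\le j\le h).
\]

A \emph{$\mu$-layout} of a piece $H$ gives start times $\tau_v$ to its interior tasks. Tasks on one processor must not overlap. Every edge of $H$ must satisfy \eqref{eq:edge} for these times, when the source of $H$ completes at $\mu\ell(H)$ and its sink starts at $\mu r(H)$. Finally, every interior task must keep the \emph{margins}
\begin{equation}\label{eq:margin}
\begin{aligned}
\tau_v-\mu\ell(H)&\ge\kappa\,(C_v-\ell(H)),\\
\mu r(H)-(\tau_v+p_v)&\ge\kappa\,(r(H)-\sigma_v).
\end{aligned}
\end{equation}
The margins ensure that a task near an end of a layout was also near that end in the plan. This is what allows us to use (P3).

\begin{lemma}\label{lem:layout}
For $j\le h$, every piece of rank at most $j$ has a $\mu_j$-layout with integer times, which can be computed in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being empty. Let $H$ have rank at most $j$, and write $\mu=\mu_{j-1}$ and $w=w(H)$. Follow heavy children $H=H_0,H_1,\dots,H_z$ down to a single edge. Let $Y_i$ be the light child of $H_{i-1}$. Its rank is at most $j-1$, so it has a $\mu$-layout.

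\medskip\noindent\emph{Tentative times.}
Give the interior tasks of each $Y_i$ the times $\tau_v$ of its layout. Give each joint $v$ of a piece on the heavy path the time $\tau_v=\mu\sigma_v+\kappa p_v$, so that it runs within $[\mu\sigma_v,\mu C_v]$. Every edge of $H$ lies in some $Y_i$ or equals $H_z$. So these times respect all edges, by the layouts and (P1).

They also satisfy \eqref{eq:margin} for every $H_i$ and all its interior tasks. For a joint on the heavy path this follows from $\mu\ge2\kappa+1$. For the other tasks, margins with respect to a piece imply margins with respect to its ancestors, since $\mu\ge\kappa$. It remains to remove the overlaps.

Divide the interior of $H$ into groups.
\begin{itemize}
\item If $Y_i$ is in series before $H_i$, its interior and the joint belong to the \emph{front}. They run within $[\mu\ell(H_{i-1}),\mu\ell(H_i)]$.
\item If $Y_i$ is in series after $H_i$, its interior and the joint belong to the \emph{back}. They run within $[\mu r(H_i),\mu r(H_{i-1})]$.
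\item If $Y_i$ is in parallel with $H_i$, its interior forms a group of its own, called a \emph{branch}.
\end{itemize}
Sort the interior tasks by $\tau$, breaking ties arbitrarily. Write $u\to v$ if $u$ comes before $v$, and in addition $u$ is in the front, or $v$ is in the back, or both are in the same branch. An edge of $H$ between interior tasks stays in one group, leaves the front, or enters the back. So every such edge $(u,v)$ has $u\to v$. A path of $\to$ passes through the front, at most one branch and the back, in this order, and may skip any of them.

\medskip\noindent\emph{List scheduling.}
We will start each task $v$ at a time $\tau_v+\Delta_v$. Task $v$ becomes \emph{ready} at time $\tau_v+\max\{\Delta_u:u\to v\}$, where an empty maximum is 0. This is no earlier than the start of any $u$ with $u\to v$, so the following rule is well defined. Whenever a processor is free and one of its unstarted tasks is ready, it starts such a task.

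The result has no overlaps. It respects the edges between interior tasks, because $u\to v$ implies $\Delta_v\ge\Delta_u$. Say that $u$ \emph{blocks} $v$ if $u$ runs on the processor of $v$ while $v$ is ready and waiting. By the definition of readiness,
\begin{equation}\label{eq:block}
u\text{ does not block }v\text{ if }v\to u,\text{ or if }u\to v\text{ and }\tau_u+p_u\le\tau_v .
\end{equation}

\medskip\noindent\emph{The delays.}
We claim that $\Delta_v\le16w$ for all $v$. Tracing back the maxima shows that $\Delta_v$ is the total waiting time of the tasks on some path of $\to$. These tasks wait during disjoint intervals. So the waiting time of any subset of them is at most the load of the tasks that block them. There are three kinds of processor to consider.

First, let the processor be opened within some $Y_i$. All its tasks are then in one group, any two are related by $\to$, and their tentative executions do not overlap. By \eqref{eq:block}, none of them waits.

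Second, let the processor belong to a terminal of $H$. By (P2), the waiting on these processors is at most $2w$ in total.

Third, let the processor $A$ be opened by a joint on the heavy path. Then $B_A=H_a$ and $E_A=H_e$ for some $a<e$. The one branch that the path visits can use at most two such processors, namely those of its terminals. By (P2), its tasks wait on them for at most $2w$ in total.

Now let $v$ be a front task on $A$. It is not interior to $H_e$, so $\tau_v\le\mu\ell(H_e)$. If $u$ blocks $v$, then $\tau_u\le\tau_v$ by \eqref{eq:block}. The first margin of $u$ in $H_a$ gives
\[
\kappa\,(C_u-\ell(H_a))\le\tau_u-\mu\ell(H_a)\le\mu x_A\le4\kappa x_A .
\]
By (P3), the front tasks of the path wait on $A$ for at most $4x_A$ in total.

Similarly, a back task $v$ on $A$ has $\tau_v\ge\mu r(H_e)$. If $u$ blocks $v$, then $\tau_u+p_u>\tau_v$ by \eqref{eq:block}. The second margin gives
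\[
\kappa\,(r(H_a)-\sigma_u)\le\mu r(H_a)-(\tau_u+p_u)\le\mu y_A\le4\kappa y_A .
\]
By (P3), the back tasks of the path wait on $A$ for at most $4y_A$ in total.

To add these bounds, write
\[
x_A+y_A=w(H_a)-w(H_e)=\sum_{a<i\le e}\bigl(w(H_{i-1})-w(H_i)\bigr).
\]
The term with index $i$ occurs only if $A$ holds a terminal or the joint of $H_{i-1}$, so it occurs for at most three processors. Hence $\sum_A(x_A+y_A)\le3w$, and $\Delta_v\le2w+2w+12w=16w$.

\medskip\noindent\emph{The layout.}
Start each interior task $v$ at $\tau_v+\Delta_v+16\ell(H)$. Its distance from $\mu_j\ell(H)$ exceeds its tentative distance from $\mu\ell(H)$ by $\Delta_v\ge0$. Its distance to $\mu_jr(H)$ exceeds its tentative distance to $\mu r(H)$ by $16w-\Delta_v\ge0$. So the margins and the edges at the terminals are still respected, and we have a $\mu_j$-layout. The recursion treats each heavy path once, so it takes polynomial time. \qed
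\end{proof}

\begin{theorem}\label{thm:unlimited}
There is a deterministic polynomial time $\mO(\log n)$-approximation for $P\infty|\spg,c_{ij}|\Cmax$.
\end{theorem}

\begin{proof}
Compute a plan by Lemma~\ref{lem:dp} and a $\mu_h$-layout of $G$ by Lemma~\ref{lem:layout}, and add the source and the sink. The length is at most $4n\mu_h=256hn$ units, which is $256hU\le512h\cdot\OPT$. \qed
\end{proof}

\subsection{Related Processors $Q|\spg,c_{ij}|\Cmax$}\label{sec:Q}

Only the $n$ fastest processors are needed, so let $m\le n$. Guess $U$ as before, using the execution times on the fastest processor. Round each speed down to the form $s_{max}/2^i$, call $i$ the \emph{type} of the processor, and let $m_i$ be the number of processors of type $i$. Then round all times up to multiples of the unit $U/n$. By Proposition~\ref{prop:perturb}, there is still a schedule of length at most $4n$.

We now regard the processors of a plan as \emph{virtual}. Each has a type $i$ with $m_i>0$ and $2^i\le n$, and $p_v$ denotes the rounded execution time of $v$ on its type $i(v)$. There may be any number of virtual processors of each type, but a plan has the \emph{cost}
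\[
\Phi=\sum_v p_v/m_{i(v)} .
\]

\begin{lemma}\label{lem:cost}
A plan of cost $\mO(n\log n)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Take a schedule of length at most $4n$ and make its allocation nested, keeping the types. Each of the $\mO(\log n)$ types with $2^i\le n$ contributes at most $4n$ to the cost. Change every virtual processor with $2^i>n$ to type 0. Its tasks become no longer, so the schedule remains valid. They now take at most 4 units each, which adds at most $4n$ to the cost. So a plan of the stated cost exists.

The cost is a sum over the tasks. The dynamic program of Lemma~\ref{lem:dp} therefore finds a cheapest plan, once we include the type in each label and store the least cost of each state. \qed
\end{proof}

Lemma~\ref{lem:layout} uses only the execution times and the allocation of the plan. So it gives a schedule on the virtual processors, with integer start times $\tau_v$ and length $D=\mO(n\log n)$. It remains to map each virtual processor to a real one of the same type.

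\begin{theorem}\label{thm:Q}
There is a deterministic polynomial time $\mO(\log^2n\log m)$-approximation for $Q|\spg,c_{ij}|\Cmax$.
\end{theorem}

\begin{proof}
If $2^g\le p_v<2^{g+1}$, then $[\tau_v,\tau_v+p_v)$ contains a multiple $\theta_v$ of $2^g$. Put $v$ in the \emph{round} $R=(\theta_v,g)$, and let $b_R=2^{g+1}$. All tasks of a round are running at time $\theta_v$, so they are on different virtual processors. For each of the $\mO(\log n)$ values of $g$ there are at most $2D/2^g$ non-empty rounds. Hence $\sum_Rb_R=\mO(D\log n)$.

Given a mapping to real processors, we proceed through $\theta=0,\dots,D-1$. For each $\theta$, we execute the rounds $(\theta,g)$ one after another, and then leave all processors idle for one unit. Every edge $(u,v)$ has $\theta_v>\theta_u$. If it joins different virtual processors, then even $\theta_v-\theta_u>c_{uv}$, and the idle units cover the communication. So the schedule is valid. If $X_{R,a}$ is the number of tasks of round $R$ on real processor $a$, its length is at most $D+\sum_Rb_R\max_aX_{R,a}$.

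Map the virtual processors independently and uniformly within their types. Let $\Phi_R$ be the contribution of round $R$ to $\Phi$. Since $p_v\ge b_R/2$ for $v\in R$,
\[
\mathbb{E}\bigl[2^{X_{R,a}}\bigr]\le\prod_{v\in R}\bigl(1+1/m_{i(v)}\bigr)\le\exp(2\Phi_R/b_R).
\]
It follows that
\[
\Psi:=\sum_Rb_R\log\sum_a\mathbb{E}\bigl[2^{X_{R,a}}\bigr]\ \le\ \log m\sum_Rb_R+3\Phi .
\]

Now fix the images of the virtual processors one at a time, and condition the expectations in $\Psi$ on the choices made. The logarithm is concave, so at each step some choice does not increase $\Psi$. We can find this choice, because $2^\Psi$ is an explicit rational number of polynomial size. At the end, $\sum_Rb_R\max_aX_{R,a}\le\Psi$.

The length is therefore $\mO(D\log n\log m+\Phi)=\mO(n\log^2n\log m)$ units. One unit is at most $2\OPT/n$, which gives the ratio. \qed
\end{proof}

\section{Conclusion}

Nesting changes the approximability of fork-join scheduling with communication delays. A single fork-join has an approximation scheme. For series-parallel graphs on unlimited identical processors, the best polynomial time ratio is $(\log n)^{1\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{QP}$. In the hard instances an optimal allocation is evident, so the difficulty lies entirely in ordering the tasks.

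Some questions remain. For a given number of identical or related processors, our bounds leave a gap between $(\log n)^{1-\epsilon}$ and $\mO(\log^2n\log m)$. The reduction is not polynomial, so we do not exclude a constant ratio under $\mathrm{P}\ne\mathrm{NP}$ alone. It also needs tasks of very different sizes and a growing depth of nesting, so equal processing costs or bounded depth may allow better ratios. Finally, the running time of the dynamic program is a polynomial of high degree, and a faster way to find plans would be useful.

\end{document}
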